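# Distributed Strategy Selection on a Fixed Network: An Inverse-Square Law for Budget-Independent Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ agents on a connected graph of diameter $d$ maximizes a monotone submodular utility of curvature at most $c$, each agent picking a budgeted number of strategies from a private set. The distributed continuous greedy algorithm of Rezazadeh and Kia has an error of order $1/T$ after $T$ communication rounds. We determine the best rate on a fixed network among guarantees that hold for all budgets and all strategy sets. We consider algorithms that make polynomially many value queries, disclose subpolynomially many strategies, and let an agent query only strategies that it owns or has received. No such algorithm guarantees a ratio above $1-c/\mathrm e-\Omega(c\min\{N^2/T^2,1/T\})$. Conversely, given $c$, a polynomial-time algorithm of this kind guarantees $1-c/\mathrm e-O(cN^2d^2/T^2)$ in expectation. The optimal shortfall from $1-c/\mathrm e$ is therefore $\Theta(c/T^2)$ on every fixed network with $N\ge2$. On networks of bounded diameter it is $\Theta(cN^2/T^2)$ once $T\ge N^2$.

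## 1 Introduction

We ask how quickly communication can close the optimality gap in multi-agent strategy selection. Agents $\mathcal A=\{1,\dots,N\}$, $N\ge2$, occupy the nodes of a connected undirected graph $\mathcal G$ of diameter $d$. Agent $i$ owns a private strategy set $\mathcal P_i$ and has a budget $1\le\kappa_i\le|\mathcal P_i|$. The sets are disjoint, their union $\mathcal P$ has $n$ elements, and $\kappa=\sum_i\kappa_i$. Given a value oracle for a normalized monotone submodular utility $f$ of curvature at most $c\in(0,1]$, the team wants to solve

$$\max_{\mathcal R\in\mathcal I}f(\mathcal R),\qquad \mathcal I=\{\mathcal R\subset\mathcal P:\ |\mathcal R\cap\mathcal P_i|\le\kappa_i\ \ \forall i\in\mathcal A\}.\tag{1}$$

Rezazadeh and Kia [1] combine the continuous greedy algorithm [2] with maximum consensus and a local rounding step. After $T$ rounds, and with enough samples, they obtain the ratio

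$$\frac{1-\mathrm e^{-c}}{c}\Big(1-\big(2c\kappa d+\tfrac{c\kappa}{2}+1\big)\frac{\kappa}{T}\Big).$$

Their agents disclose at most $\kappa T$ strategies, however large $n$ is. With a central solver, the best ratio attainable with polynomially many queries is $1-c/\mathrm e$ [3, 4]. What remains to be understood is the term that depends on $T$.

To our knowledge, earlier methods either converge no faster than $1/T$ or pay for the budgets. The consensus method of Robey et al. [5] has an error of order $1/T$. In the streaming model, $\Theta(1/\varepsilon)$ passes are necessary and sufficient for the ratio $1-1/\mathrm e-\varepsilon$ [6]. Carrying the memory of that algorithm around the network gives an error of order $N/T$. The swap process of Ganz Rozenman et al. [7] converges geometrically, but it makes $\kappa\ln(1/\varepsilon)$ successive swaps in expectation.

Existing lower bounds do not determine the rate. Grimsman et al. [8] treat a single pass through the agents, and Assadi and Khanna [9] treat constant-factor coverage on many machines. The adaptivity bounds [10, 11] count rounds of queries, whereas an agent here can run a long adaptive computation between two messages.

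In this paper we show that the optimal rate is $1/T^2$. We consider *admissible* algorithms, defined in Section 2.3. They make polynomially many queries, disclose $n^{o(1)}$ strategies, and query only strategies held locally. Let $1-c/\mathrm e-\varepsilon^\star$ be the supremum of the ratios that admissible $T$-round algorithms guarantee on $\mathcal G$, in expectation, for all budgets and strategy sets. We prove that for all $T\ge1$,

$$10^{-12}\,c\,\min\Big\{\frac{N^2}{T^2},\frac1T\Big\}\ \le\ \varepsilon^\star\ \le\ 300\,c\,\frac{N^2d^2}{T^2}.\tag{2}$$

We have not optimized the constants. Thus the guarantee of [1] can be given the optimal leading constant, freed of the budgets, and accelerated to $1/T^2$, and no admissible algorithm with such a guarantee is faster. The hard instances have budgets polynomial in $T$ and strategy sets at least exponential in $T$. The lower bound makes no claim about fixed budgets or fixed $n$.

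The lower bound borrows the planted optimum of Nemhauser and Wolsey [3] and the layers of [10, 11], which are uncovered one at a time. Penalizing solutions that use few layers is also an idea from [11]. Our new ingredient is a utility built from noncommuting $2\times2$ matrices, which looks symmetric to each agent alone. The algorithm borrows the curvature decomposition of [4], the time-dependent weights of [12], and the non-oblivious local search of [13]. Poisson clocks also appear in [7], where a ring swaps one strategy. Here a ring lets an agent revise its whole direction of motion.

## 2 Preliminaries

### 2.1 Notation

The indicator vector of $S\subset\mathcal P$ is $\mathbf 1_S$, and $\mathbf 1$ is the all-ones vector. Vector inequalities and the positive part $(\cdot)^+$ are entrywise. We write $\Delta_f(p|S)=f(S\cup\{p\})-f(S)$.

Let $\mathcal R^\star$ be an optimizer of (1) that uses every budget in full. Put $f^\star=f(\mathcal R^\star)$, $\mathcal R_i^\star=\mathcal R^\star\cap\mathcal P_i$ and $o_i=\mathbf 1_{\mathcal R_i^\star}$. Let $\mathcal M_i$ be the set of $u\in[0,1]^n$ supported on $\mathcal P_i$ with $\mathbf 1\cdot u=\kappa_i$, and let $\mathcal M=\mathcal M_1+\dots+\mathcal M_N$.

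### 2.2 Submodular Functions

The utility has curvature at most $c$ if $\Delta_f(p|S)\ge(1-c)f(\{p\})$ whenever $p\notin S$. Its multilinear extension $F(x)$ is the expected value of $f$ on a set that contains each $p$ independently with probability $x_p$.

**Lemma 2.1 (Distributed Pipage rounding [1, 2]).** *Given its own block of $x\in\mathcal M$, each agent $i$ can draw $\kappa_i$ of its strategies, without queries or messages, so that their union $\bar{\mathcal R}$ satisfies $\mathbb E f(\bar{\mathcal R})\ge F(x)$ for every monotone submodular $f$.*

Put $\ell_p=(1-c)f(\{p\})$ and $g(S)=f(S)-\ell\cdot\mathbf 1_S$. Then $g$ is normalized, monotone and submodular. Subadditivity of $f$ gives $g\le cf$, so $g\le\mu:=cf^\star$ on $\mathcal I$.

We use the Poisson form of the extension, as in [14]. For $x\in\mathbb R^n_{\ge0}$, let $R(x)$ contain each $p$ independently with probability $1-\mathrm e^{-x_p}$, and define

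$$G(x)=\mathbb E\,g(R(x)),\qquad H_i(x)=\mathbb E\,g(R(x)\cup\mathcal R_i^\star).$$

The next lemma is proved in Appendix B.

**Lemma 2.2.**

(a) *The gradients of $G$ and $H_i$ are nonincreasing, and $0\le\nabla H_i\le\nabla G\le\mu\mathbf 1$. All second partial derivatives of $G$ lie in $[-\mu,0]$, so $G$ is concave along nonnegative directions.*

(b) *$o_i\cdot\nabla G\ge H_i-G$ and $\sum_i(H_i-G)\ge g(\mathcal R^\star)-G$.*

(c) *For $x\in\mathcal M$, we have $G(x)\le\mu$ and $G(x)+\ell\cdot x\le F(x)$.*

We call a set function a *residual* if it is nonnegative, nonincreasing and supermodular.

### 2.3 Admissible Algorithms

The agents know $\mathcal G$, $n$, $c$, $T$ and the budgets. They compute at steps $0,1,\dots,T$ and exchange messages of any length with their neighbors between consecutive steps. They may share randomness. After step $T$, agent $i$ selects at most $\kappa_i$ of its own strategies, and $\bar{\mathcal R}$ denotes the union of the selections.

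Strategies are opaque objects. An agent *discloses* one of its strategies by placing it in a message. An agent *holds* its own strategies and those that have been relayed to it. An algorithm is **admissible** if it obeys two rules.

1. An agent queries $f$ only on sets that it holds. These sets need not be feasible.
2. As $n\to\infty$ with the other parameters fixed, the team makes $O(n^a)$ queries and discloses $n^{o(1)}$ strategies. The integer $a\ge1$ does not depend on the budgets.

The minimal information implementation in [1] is admissible when its sample sizes are polynomial in $n$. Some limit on disclosure is necessary, since otherwise $d$ rounds would centralize the problem.

## 3 Optimal convergence rate of decentralized strategy selection

We first construct the hard instances and then give the matching algorithm.

### 3.1 A Utility That Rewards Alternation

Fix $m\ge2$ *active* agents, labeled $1,\dots,m$, and positive integers $L,q,k,b$ with $k\ge4q$ and $b\ge2$. Each active agent has budget $k$ and $kb^L$ strategies. Every other agent has a single strategy on which $f$ will not depend, and we omit these strategies from all sets below.

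For each active $i$, independently, draw a uniformly random chain

$$\mathcal P_i=\mathcal Q_i^1\supset\mathcal Q_i^2\supset\dots\supset\mathcal Q_i^{L+1},\qquad|\mathcal Q_i^r|=kb^{L+1-r}.$$

The *level* of $p\in\mathcal P_i$ is the largest $r$ with $p\in\mathcal Q_i^r$. Strategies of level $L+1$ are *planted* and form a feasible set $\mathcal O$. All others are *ordinary*. Sort the strategies by level, then by owner, then by any fixed rule. Put

$$h=\frac1{2k},\qquad\lambda=1-\frac1{mk},\qquad\epsilon_0=\frac{2q}{k}.$$

**Pair terms.** For $\sigma=\pm1$ let

$$A_\sigma=I-hB_\sigma,\qquad B_\sigma=\begin{pmatrix}\frac32+\frac\sigma{10}&-\frac12\\[2pt]-\frac12&\frac32-\frac\sigma{10}\end{pmatrix}.$$

Fix active agents $i<j$. Give the strategies of $i$ the sign $+$ and those of $j$ the sign $-$. If their ordinary strategies in $S$ have signs $\sigma_1,\dots,\sigma_w$ in sorted order, put

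$$V(S)=\tfrac12A_{\sigma_w}\cdots A_{\sigma_1}\mathbf 1\in\mathbb R^2.$$

One can read $V$ as the contents of two connected reservoirs. Each agent drains one of them slightly faster than the other, so a long run by one agent is inefficient.

For integers $0\le y\le q$ put $\phi_\sigma(y)=A_\sigma^y\mathbf 1$ and $\phi_0(y)=\lambda^y$. Extend each sequence beyond $q$ by repeating its last increment. With $y_i=|S\cap\mathcal O\cap\mathcal P_i|$, define

$$U^{ij}(S)=V(S)\cdot\big(\phi_+(y_i)+\phi_-(y_j)-\mathbf 1\big)^+.$$

**Collision terms.** These penalize different agents for using the same level. For $\mathcal J\subset\{1,\dots,m\}$, let $n_l$ and $n_l'$ count the level-$l$ strategies of $S$ whose owners are inside and outside $\mathcal J$. Define

$$U^{\mathcal J}(S)=\phi_0(|S\cap\mathcal O|)^+\prod_{l=1}^L\lambda^{n_l+n_l'}\Big(1+\tfrac13(1-\lambda^{n_l})(1-\lambda^{n_l'})\Big).$$

Averaging uniformly over pairs and over subsets, we set

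$$U=\tfrac12\operatorname*{avg}_{i<j}\max\{U^{ij},\epsilon_0\}+\tfrac12\operatorname*{avg}_{\mathcal J}\max\{U^{\mathcal J},\epsilon_0\},\qquad f(S)=c\,(1-U(S))+(1-c)\frac{|S|}{mk}.\tag{3}$$

The following three lemmas are proved in Appendix A. The first confirms that (3) is a valid instance with an optimum close to one.

**Lemma 3.1.** *The function $f$ is normalized, monotone and submodular, with curvature at most $c$. Moreover, $1-c\epsilon_0\le f^\star\le1$.*

The second measures the cost of having only $L$ ordinary levels.

**Lemma 3.2.** *If $S$ consists of exactly $k$ ordinary strategies of each active agent, then*

$$U(S)\ge\frac1{\mathrm e}+\Gamma-\frac1k,\qquad\Gamma:=10^{-10}\min\Big\{\frac{m^2}{L^2},\frac1L\Big\}.$$

The third says that an agent cannot climb the levels alone. For $r\le L$, let $f_r$ be the function (3) obtained by treating every strategy of level at least $r$, planted or not, as an ordinary strategy of level $r$. It depends only on the sets $\mathcal Q_j^l$ with $l\le r$.

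**Lemma 3.3.** *There is an integer $\Lambda$, independent of $b$, with the following property. Let $i$ be active, and suppose that every strategy in $S\setminus\mathcal P_i$ has level below $r$. If $|S\cap\mathcal O|\le q$ or $|S\cap\mathcal P_i|\ge\Lambda$, then $f(S)=f_r(S)$.*

**Theorem 3.1 (Lower bound).** *Suppose that $\mathcal G$ has $m\ge2$ agents at pairwise distance at least $\rho\ge1$, and let $T\ge\rho$. For every admissible $T$-round algorithm there is an instance with curvature at most $c$ and budgets $O(aT^3)$ on which*

$$\mathbb Ef(\bar{\mathcal R})\le\Big(1-\frac c{\mathrm e}-10^{-12}c\,\min\Big\{\frac{m^2\rho^2}{T^2},\frac\rho T\Big\}\Big)f^\star.$$

**Proof.** Make these $m$ agents active. Split the steps $0,\dots,T$ into consecutive phases of $\lceil\rho/2\rceil$ steps, the last possibly shorter. Let $L\le2T/\rho+1\le3T/\rho$ be the number of phases. Take $q=aL+1$ and $k=\lceil12q/\Gamma\rceil=O(aT^3)$, and let $b\to\infty$, so that $n=O(b^L)$. By monotonicity we may assume that the algorithm fills every budget.

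Consider the *ideal run*, in which queries in phase $r$ are answered by $f_r$ and the admissibility rules are enforced whatever the answers. Given the random bits, everything done through phase $r$ is determined by the sets $\mathcal Q_j^l$ with $l\le r$. Conditional on these sets, each later $\mathcal Q_j^l$ is a uniformly random subset of $\mathcal Q_j^r$ of the prescribed size. Union bounds therefore control three bad events.

- For some $r$, a strategy disclosed in phase $r$ has level above $r$. This has probability at most $n^{o(1)}/b=o(1)$.
- For some active $i$, some query contains fewer than $\Lambda$ strategies of $i$, more than $q$ of them planted. This has probability $O(n^a)\binom\Lambda qb^{-q}=O(1/b)$.
- The output meets $\mathcal O$. This has probability at most $mk/b$.

Suppose that none of them occurs. Within one phase a strategy travels a distance less than $\rho/2$, and each node has at most one active agent that close to it. Hence a query in phase $r$ consists of strategies of one active agent together with strategies disclosed in earlier phases. The latter have level below $r$. By Lemma 3.3, every answer agrees with $f$, so the ideal run is the real run.

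Lemma 3.2 and $f^\star\le1$ now give

$$\mathbb Ef(\bar{\mathcal R})\le1-c\,(1/\mathrm e+\Gamma-1/k)+o(1).$$

This holds on average over the chains, and hence for some fixed choice of them. Dividing by $f^\star\ge1-c\epsilon_0$ adds at most $2c\epsilon_0$. Since $1/k+2\epsilon_0\le5\Gamma/12$, the ratio is at most $1-c/\mathrm e-c\Gamma/2$ for large $b$. The claim follows from $L\le3T/\rho$. $\square$

### 3.2 A Second-Order Distributed Solution

Assume that $T\ge12Nd$, and put $\delta=2Nd/T\le1/6$ and $\tau=1/\delta-1$. The algorithm runs in a virtual time $t\in[0,\tau]$. Each agent has a direction $v_i(t)\in\mathcal M_i$, and the state is $X(t)=\int_0^t\sum_iv_i$. All agents move together, but they revise their directions one at a time, when their Poisson clocks ring.

The step size $\theta$ is uniform on $[\delta,2\delta]$ and is drawn only at the end. Define

$$\beta=\frac\theta{1-\theta},\qquad t_\theta=\frac{1-\beta}\theta\le\tau,\qquad\omega_\theta(t)=\mathrm e^{\theta(t-t_\theta)}\,\mathbb 1\{t\le t_\theta\}.$$

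Then $\beta\le3\delta\le\frac12$ and $\beta-\theta=\theta\beta\le6\delta^2$. The fractional output is

$$\bar x=\theta X(t_\theta)+\beta\sum_iv_i(t_\theta),\tag{4}$$

which lies in $\mathcal M$ because $\theta t_\theta+\beta=1$.

A revising agent evaluates the gradient at a random point ahead of the current state. For a function $K$ and independent unit exponentials $E_j$, write

$$\langle K\rangle=\mathbb E_E\,K\Big(\theta X+\beta\sum_jE_jv_j\Big).$$

This choice reflects the fact that the remaining lifetime of every old direction has the same law as the lifetime of a new one. The factor $\beta/\theta$ will cancel a first-order error, and the randomness of $\theta$ will replace a smoothness assumption.

For a revision at time $s$, put $\pi_\theta(s)=\theta\omega_\theta(s)$ if $s>0$, and $\pi_\theta(0)=\theta(1-2\beta)\omega_\theta(0)$. Also put

$$\bar w(s)=\mathbb E_\theta\Big[\mathbb 1\{s\le t_\theta\}\big(\theta+(\beta-\theta)\mathrm e^{s-t_\theta}\big)\Big].$$

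Agent $i$ scores a candidate $u\in\mathcal M_i$ through the vector

$$D(u)=\mathbb E_\theta\big[\pi_\theta(s)\langle\nabla G\rangle\big]\Big|_{v_i=u}+\bar w(s)\,\ell.$$

The next lemma, proved in Appendix B, lets it find an approximately stationary direction locally.

**Lemma 3.4.** *Given $s$, $X$ and the other directions, agent $i$ can compute a random $u\in\mathcal M_i$ with*

$$\mathbb E\max_{y\in\mathcal M_i}(y-u)\cdot D(u)\le\delta^3\mu/N.$$

*The computation takes polynomial time and $\mathrm{poly}(\kappa,T)\,n\log n$ queries. The queries involve only $\mathcal P_i$ and the supports of the given vectors. The support of $u$ has size $\mathrm{poly}(\kappa,T)$.*

**Algorithm 1 (Continuous greedy with asynchronous revisions).**

1. Agent 1 draws an independent rate-one Poisson clock on $(0,\tau]$ for each agent. The *events* are those of agents $1,\dots,N$ at time $0$, followed by the rings in order of time.
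2. If there are more than $T/d$ events, no message is sent, and each agent $i$ takes its $\kappa_i$ best singletons.
3. Otherwise, a token carrying the schedule and the history visits the agents in the order of the events, starting from $X=0$ and all $v_j=0$. At an event of agent $i$, the direction $v_i$ is replaced by the vector from Lemma 3.4. This choice does not use the future schedule.
4. The last agent draws $\theta$ and broadcasts (4). Every agent rounds by Lemma 2.1.

The central estimate is the following, proved in Appendix A.

**Proposition 3.1.** *If step 2 is omitted, then $\mathbb EF(\bar x)\ge(1-c/\mathrm e-73c\delta^2)f^\star$.*

**Theorem 3.2 (Convergence guarantee).** *For every $T\ge1$ there is a polynomial-time admissible $T$-round algorithm that discloses $\mathrm{poly}(\kappa,T)$ strategies and, on every instance of curvature at most $c$, satisfies*

$$\mathbb Ef(\bar{\mathcal R})\ge\Big(1-\frac c{\mathrm e}-300\,c\,\frac{N^2d^2}{T^2}\Big)f^\star.$$

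**Proof.** The best singletons have value at least $\ell\cdot\mathbf 1_{\mathcal R^\star}\ge(1-c)f^\star$. This suffices when $T<12Nd$.

Otherwise run Algorithm 1. Each move of the token takes at most $d$ rounds, as does the broadcast, so $T$ rounds suffice for $T/d=2N/\delta$ events. The number of events has mean $N/\delta$ and fourth central moment $3(N\tau)^2+N\tau\le4(N/\delta)^2$. Step 2 is therefore triggered with probability at most $4\delta^2/N^2\le\delta^2$, and it then loses at most $cf^\star$.

Proposition 3.1 and Lemma 2.1 bound the total shortfall by $74c\delta^2=296cN^2d^2/T^2$. The resource bounds follow from Lemma 3.4. $\square$

Theorem 3.2, together with Theorem 3.1 for $m=N$ and $\rho=1$, proves (2).

**Remark 3.1 (Relays).** Suppose that only $m\ge2$ designated agents own useful strategies, and that their pairwise distances lie between $\rho$ and $O(\rho)$. Running Algorithm 1 among them shows that the optimal shortfall is $\Theta(cm^2\rho^2/T^2)$ for $T\ge m^2\rho$. In this setting the dependence on distance is also sharp.

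## 4 Numerical Example

A small calculation illustrates the pair term. Take $h=1/4$ and no planted strategies. The value $U^{12}=\mathbf 1\cdot V$ depends only on the sorted word of signs. Recursion (5) in Appendix A gives the following values, to six decimals.

| Word | $++$ | $++-$ | $+-+$ | $++--$ | $+-+-$ |
|---|---|---|---|---|---|
| $U^{12}$ | 0.563125 | 0.421563 | 0.421250 | 0.316133 | 0.315664 |

Suppose that agent 1 holds a level-one strategy and tests a second strategy of its own. On its own, it sees the word $++$ whatever the level of the candidate. After receiving a level-one strategy from agent 2, it sees $++-$ for a candidate of level one and $+-+$ for every higher level. One message thus reveals exactly one level. The last two columns show the reward: the alternating word leaves less unserved, but it needs two levels.

## 5 Conclusion

For admissible algorithms, and guarantees uniform in the budgets and strategy sets, the best ratio on a fixed network approaches $1-c/\mathrm e$ at the rate $c/T^2$. On networks of bounded diameter with $T\ge N^2$, the dependence on team size is also exact up to constants. Two questions remain. Our bounds differ by a factor of order $d^2$ on general graphs, and we have not matched them for $T<N^2$.

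## Appendix A: Proof of the Results in Section 3

For a vector $V\in\mathbb R^2$ we use the coordinates $s=V_1+V_2$ and $z=V_1-V_2$. In these coordinates $B_\sigma$ maps $(s,z)$ to $(s+\sigma z/10,\ 2z+\sigma s/10)$, and $A_\sigma$ maps it to

$$s'=(1-h)s-\frac{h\sigma}{10}z,\qquad z'=(1-2h)z-\frac{h\sigma}{10}s.\tag{5}$$

The starting vector $\frac12\mathbf 1$ has $(s,z)=(1,0)$.

**Proof of Lemma 3.1.** Consider the cones $\mathcal C_R=\{|z|\le Rs\}$, of which $\mathcal C_1$ is the nonnegative quadrant. By (5), $A_\sigma$ preserves $\mathcal C_R$ whenever $1+R^2\le10R$. This holds for $R\in\{\frac18,\frac25,1\}$. The matrix $B_\sigma$ maps $\mathcal C_R$ into $\mathcal C_{R'}$ with $R'=(2R+\frac1{10})/(1-\frac R{10})$. Hence

$$B_\sigma\mathcal C_{1/8}\subset\mathcal C_{2/5},\qquad B_\sigma\mathcal C_{2/5}\subset\mathcal C_1.$$

It follows that a product of matrices $A_\pm$ and at most two matrices $B_\pm$, in any order, maps $\mathbf 1$ to a nonnegative vector.

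Adding a strategy to $S$ either leaves $V$ unchanged or inserts a factor $I-hB_\sigma$. A first difference of $V$ is therefore zero or $-h/2$ times such a vector, and a second difference is zero or $h^2/2$ times such a vector. Both entries of $V$ are thus residuals. For the same reason, the entries of $\phi_\pm$ are convex and nonincreasing. Lemma B.1 now shows that $U^{ij}$ is a residual.

For the collision terms, put $\alpha=-n_l\ln\lambda$, $\alpha'=-n_l'\ln\lambda$ and $\chi(\alpha)=\mathrm e^{-\alpha}-\mathrm e^{-2\alpha}$. The factor of level $l$ is

$$\mathrm e^{-\alpha-\alpha'}+\tfrac13\chi(\alpha)\chi(\alpha').$$

We have $|\chi|,|\chi'|\le\mathrm e^{-\alpha}$ and $|\chi''|\le3\mathrm e^{-\alpha}$. So the first partial derivatives of this factor are nonpositive and all its second partial derivatives are nonnegative. The sequence $\phi_0$ is convex and nonincreasing. By Lemma B.1, $U^{\mathcal J}$ and $U$ are residuals.

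Since $U(\emptyset)=1$, the function $f$ is normalized, monotone and submodular, and it is at most $1$ on $\mathcal I$. A single strategy lowers a fraction $2/m$ of the pair terms by $h$, and every collision term by $1/(mk)$. Hence $f(\{p\})=1/(mk)$. Every marginal value is at least $(1-c)/(mk)$, so the curvature is at most $c$.

It remains to evaluate $\mathcal O$. Each decrement of $\phi_\sigma$ equals $hB_\sigma A_\sigma^y\mathbf 1$ for some $y<q$. Convexity gives $\|A_\sigma^y\mathbf 1-\mathbf 1\|_\infty\le1.1hq$, and $\|B_\sigma\|_\infty=2.1$. Each decrement is therefore at least $h(B_\sigma\mathbf 1-2.31hq\mathbf 1)$. Since $(B_++B_-)\mathbf 1=2\cdot\mathbf 1$ and $kh=\frac12$,

$$\phi_+(k)+\phi_-(k)-\mathbf 1\le2.31hq\,\mathbf 1\le\epsilon_0\mathbf 1.$$

Similarly, $\phi_0(mk)\le1-\lambda^{q-1}\le\epsilon_0$. Thus $U(\mathcal O)=\epsilon_0$ and $f(\mathcal O)=1-c\epsilon_0$. $\square$

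**Proof of Lemma 3.2.** Let $kx_{il}$ be the number of level-$l$ strategies of agent $i$ in $S$, so that $\sum_lx_{il}=1$.

*Pair terms.* Here $U^{ij}(S)$ is the value of $s$ after $2k$ steps of (5), and $|z|\le s/8$ throughout. Put $Y=s^2-z^2$. Expanding (5) gives

$$Y'=\Big((1-h)^2-\frac{h^2}{100}\Big)Y+(2h-3h^2)z^2-\frac{h^2\sigma}5sz.$$

Since $|sz|/5\le Y/30$, we obtain

$$Y'\ge(1-2h)Y+hz^2\ge(1-2h)\big(1+h(z/s)^2\big)Y.$$

Let $Z\le1/64$ be the sum of $h(z/s)^2$ over the states preceding the $2k$ steps. Using $s^2\ge Y$ and $(1-1/k)^{k-1}\ge1/\mathrm e$,

$$U^{ij}(S)\ge\Big(1-\frac1k\Big)^k\sqrt{1+Z}\ge\frac1{\mathrm e}\Big(1-\frac1k\Big)\Big(1+\frac Z3\Big).\tag{6}$$

Strategies with the same owner and level form a block of $w\le k$ consecutive steps with one sign $\sigma$. Within the block, $\zeta=-\sigma z/s$ evolves by

$$\zeta'=\frac{(1-2h)\zeta+h/10}{1-h+h\zeta/10},\qquad\zeta'-\zeta=\frac{h\big((1-\zeta^2)/10-\zeta\big)}{1-h+h\zeta/10}.$$

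While $\zeta\le1/20$, it grows by at least $h/25$ per step. The update map is increasing, so once $\zeta$ exceeds $1/20$ it stays above $1/20$. Consequently at most $w/4+1$ states of the block have $|\zeta|\le wh/200$.

If $w\ge2$, at least $w/4$ states remain, and the block contributes at least $(wh)^3/160000\ge10^{-7}(w/k)^3$ to $Z$. The blocks with $w=1$ have $\sum(w/k)^3\le2/k^2$. Hence (6) yields

$$U^{ij}(S)\ge\frac1{\mathrm e}+10^{-8}\sum_l(x_{il}^3+x_{jl}^3)-\frac1k.$$

*Collision terms.* For $0\le y\le mk$ we have $1-\lambda^y\ge y/(2mk)$. The average of $n_ln_l'$ over $\mathcal J$ is $\frac{k^2}4\sum_{i\ne j}x_{il}x_{jl}$, where the sum is over ordered pairs. Therefore

$$\operatorname*{avg}_{\mathcal J}U^{\mathcal J}(S)\ge\frac1{\mathrm e}\Big(1-\frac1k\Big)\Big(1+\frac1{48m^2}\sum_l\sum_{i\ne j}x_{il}x_{jl}\Big).$$

*Combination.* The two bounds give

$$U(S)\ge\frac1{\mathrm e}-\frac1k+10^{-8}\sum_l\Pi_l,\qquad\Pi_l=\frac1m\sum_ix_{il}^3+\frac1{m^2}\sum_{i\ne j}x_{il}x_{jl}.$$

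Let $m_l=\sum_ix_{il}$, so that $\sum_lm_l=m$. If some $x_{il}\ge m_l/2$, then $\Pi_l\ge m_l^3/(8m)$. Otherwise $\Pi_l\ge m_l^2/(2m^2)$. Every level with $m_l\ge m/(2L)$ therefore has

$$\Pi_l\ge\frac{m_l}m\min\Big\{\frac{m^2}{32L^2},\frac1{4L}\Big\}.$$

These levels have total mass at least $m/2$. Hence $\sum_l\Pi_l\ge\frac1{64}\min\{m^2/L^2,1/L\}$, which proves the lemma. $\square$

**Proof of Lemma 3.3.** Suppose that $|S\cap\mathcal O|\le q$. Only agent $i$ can have planted strategies in $S$. In a pair term where $i$ has sign $\sigma$, the symmetry of $A_\sigma$ gives

$$V(S)\cdot A_\sigma^{y_i}\mathbf 1=\mathbf 1\cdot A_\sigma^{y_i}V(S).$$

Thus all strategies of level at least $r$, planted or not, act as identical factors $A_\sigma$ applied last. In a collision term, each level $l\ge r$ has $n_ln_l'=0$, so each such strategy contributes a factor $\lambda$. Pair terms without $i$ involve only levels below $r$. Hence $f(S)=f_r(S)$.

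Now suppose that $|S\cap\mathcal P_i|\ge\Lambda$. By monotonicity and (5), each pair term involving $i$ is at most $(1-h/2)^{\Lambda-k}$. Each collision term is at most $\lambda^{\Lambda-k}$. The same bounds hold in $f_r$. Choose $\Lambda$ so that both are at most $\epsilon_0$. These terms are then replaced by $\epsilon_0$ in both functions, and the remaining terms agree. $\square$

**Proof of Proposition 3.1.** For a unit exponential $E$, a scalar $\alpha>0$, vectors $y,u\ge0$ and $K\in\{G,H_i\}$, integration by parts gives

$$\mathbb EK(y+\alpha Eu)-K(y)=\alpha\,\mathbb E\big[u\cdot\nabla K(y+\alpha Eu)\big].\tag{7}$$

Number the events $\nu=1,2,\dots$, so that the rings are those with $\nu>N$. Let $s_\nu$, $i_\nu$ and $u_\nu$ be the time, agent and new direction of event $\nu$. Let $\mathcal F_\nu$ be the history through the choice of $u_\nu$, excluding later rings.

The run does not depend on the final draw of $\theta$. For fixed $\theta$, write $\omega=\omega_\theta$ and $g^\star=g(\mathcal R^\star)$, and consider the right-continuous processes

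$$\Psi=\langle G\rangle,\qquad\xi_i=v_i\cdot\langle\nabla G\rangle,\qquad\eta_i=v_i\cdot\langle\nabla H_i\rangle.$$

Their values at time $0$ are taken after the first $N$ events. Let $r_\nu=(u_\nu-o_{i_\nu})\cdot\langle\nabla G\rangle$, evaluated just after event $\nu$.

*Step 1: the start.* By (7), event $\nu\le N$ raises $\Psi$ by $\beta r_\nu+\beta o_\nu\cdot\langle\nabla G\rangle$. The gradient only decreases during these events. Summing and applying Lemma 2.2(b) gives $\Psi(0)\ge\beta\sum_{\nu\le N}r_\nu+\beta(g^\star-\Psi(0))$. Since $\beta/(1+\beta)=\theta$,

$$\Psi(0)\ge\theta\Big(g^\star+\sum_{\nu\le N}r_\nu\Big).\tag{8}$$

*Step 2: the evolution.* Between rings, $\dot\Psi=\theta\sum_i\xi_i$. Consider a ring $\nu$ of agent $i$ at time $s$. Use (7) to compare the states before and after it with the state in which $v_i=0$. This shows that $\Psi$ jumps by $J=\beta(\xi_i(s)-\xi_i(s^-))$, and that $\langle H_i\rangle$ jumps by $\beta(\eta_i(s)-\eta_i(s^-))$.

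Lemma 2.2(b) gives $\xi_i(s)\ge r_\nu+\langle H_i-G\rangle(s)$, that is,

$$\xi_i(s^-)+J/\beta\ge r_\nu+\langle H_i-G\rangle(s^-)+\beta\big(\eta_i(s)-\eta_i(s^-)\big)-J.$$

Because $1+1/\beta=1/\theta$, this becomes

$$J\ge\theta\big(r_\nu+\beta\eta_i(s)\big)+\theta\big(\langle H_i-G\rangle-\xi_i-\beta\eta_i\big)(s^-).$$

Insert this bound into the identity

$$\Psi(t_\theta)=\omega(0)\Psi(0)+\theta\int_0^\tau\omega\Big(\Psi+\sum_i\xi_i\Big)dt+\sum_{\nu>N}\omega(s_\nu)J_\nu.$$

For a rate-one clock, the expected sum of a bounded predictable process over the rings equals its expected time integral. Applying this to the terms evaluated at $s^-$ cancels every $\xi_i$. We also have $\Psi+\sum_i\langle H_i-G\rangle\ge g^\star$ and $\theta\int_0^\tau\omega=1-\omega(0)$. Hence

$$\mathbb E\Psi(t_\theta)\ge\omega(0)\,\mathbb E\Psi(0)+(1-\omega(0))g^\star+\mathbb E\sum_{\nu>N}\pi_\theta(s_\nu)r_\nu-\theta\beta\,\mathcal E_\theta,\tag{9}$$

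where

$$\mathcal E_\theta=\mathbb E\Big[\int_0^\tau\omega\sum_i\eta_i\,dt-\sum_{\nu>N}\omega(s_\nu)\eta_{i_\nu}(s_\nu)\Big].$$

*Step 3: the error term.* For the analysis, continue the clocks beyond $\tau$. Let $E_j(t)$ be the time from $t$ to the next ring of $j$. At a fixed time, or at an event, these variables are independent unit exponentials given the past. Define

$$P(t)=X(t)+\sum_jE_j(t)v_j(t).$$

This process is constant between events. Its values after the events satisfy $P_0=0$ and $P_\nu=P_{\nu-1}+w_\nu u_\nu$, where $w_\nu$ is the lifetime of $u_\nu$. Given $\mathcal F_\nu$ and $P_{\nu-1}$, the lifetime is a unit exponential.

For $\alpha>0$ put

$$\varphi_\nu(\alpha)=\mathbb E\big[u_\nu\cdot\nabla H_{i_\nu}(\alpha P_\nu)\,\big|\,\mathcal F_\nu\big].$$

This function is nonnegative, nonincreasing and independent of $\theta$. By $\nabla H_i\le\nabla G$ and (7),

$$\alpha\varphi_\nu(\alpha)\le\mathbb E\big[G(\alpha P_\nu)-G(\alpha P_{\nu-1})\,\big|\,\mathcal F_\nu\big].$$

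Telescoping gives

$$\theta\,\mathbb E\sum_{\nu\le N}\varphi_\nu(\theta)\le\mathbb EG(\theta P_N)\le\mathbb E\Psi(0),\qquad\delta\,\mathbb E\sum_\nu\varphi_\nu(\delta)\le\mathbb EG(\delta P(\tau))\le\mu.\tag{10}$$

For the last inequality, apply Jensen's inequality to each $E_j(\tau)$ in turn. The resulting point $\delta(X(\tau)+\sum_jv_j(\tau))$ lies in $\mathcal M$, so Lemma 2.2(c) applies.

The point $\theta X+\beta\sum_jE_j(t)v_j$ lies between $\theta P(t)$ and $\beta P(t)$. The upper bound gives $\eta_{i_\nu}(s_\nu)\ge\varphi_\nu(\beta)$ at every ring. The lower bound, together with $P(t)\ge P_\nu$ during the lifetime of $u_\nu$, gives

$$\mathbb E\int_0^\tau\omega\sum_i\eta_i\,dt\le\mathbb E\sum_\nu\Big(\int_{s_\nu}^{s_\nu+w_\nu}\omega\,dt\Big)\,u_\nu\cdot\nabla H_{i_\nu}(\theta P_\nu).$$

Condition on $\mathcal F_\nu$ and $P_{\nu-1}$. The first factor is nondecreasing in $w_\nu$ and the second is nonincreasing. By Chebyshev's association inequality, the mean of their product is at most the product of their means. The first factor has mean

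$$\int_0^\infty\mathrm e^{-t}\omega(s_\nu+t)\,dt\le\frac{\omega(s_\nu)}{1-\theta}=(1+\beta)\,\omega(s_\nu).$$

Therefore

$$\mathcal E_\theta\le(1+\beta)\,\omega(0)\,\mathbb E\sum_{\nu\le N}\varphi_\nu(\theta)+\mathbb E\sum_{\nu>N}\big[(1+\beta)\varphi_\nu(\theta)-\varphi_\nu(\beta)\big].$$

Here we dropped the factor $\omega(s_\nu)\le1$ in front of each bracket, since the brackets are nonnegative.

As $\beta\le3\delta$ and $\beta\le\theta+6\delta^2$, the average of a bracket over $\theta$ is at most

$$3\delta\,\varphi_\nu(\delta)+\frac1\delta\int_\delta^{2\delta}\big(\varphi_\nu(\theta)-\varphi_\nu(\theta+6\delta^2)\big)\,d\theta\le9\delta\,\varphi_\nu(\delta).$$

Combining this with (10) and $\theta\beta\le6\delta^2$, we obtain

$$\mathbb E_\theta[\theta\beta\,\mathcal E_\theta]\le\mathbb E_\theta\big[2\beta\,\omega(0)\,\mathbb E\Psi(0)\big]+54\delta^2\mu.\tag{11}$$

*Step 4: the output.* From now on, expectations include $\theta$. Average (9) and apply (11). The coefficient of $\Psi(0)$ is then $(1-2\beta)\omega(0)\ge0$, so we may apply (8). Since $\omega(0)=\mathrm e^{\beta-1}$, the resulting coefficient of $g^\star$ is

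$$1-\omega(0)+\theta(1-2\beta)\omega(0)=1-\mathrm e^{\beta-1}(1-\beta+3\theta\beta)\ge1-\frac1{\mathrm e}-18\delta^2.$$

Jensen's inequality in each $E_j$ gives $G(\bar x)\ge\Psi(t_\theta)$. As $g^\star\le\mu$,

$$\mathbb EG(\bar x)\ge\Big(1-\frac1{\mathrm e}\Big)g^\star-72\delta^2\mu+\mathbb E\sum_\nu\pi_\theta(s_\nu)r_\nu.\tag{12}$$

Write $\bar x=\sum_\nu W_\nu u_\nu$. By (4), $W_\nu=0$ if $s_\nu>t_\theta$, and otherwise

$$W_\nu=\theta\min\{w_\nu,t_\theta-s_\nu\}+\beta\,\mathbb 1\{w_\nu>t_\theta-s_\nu\}.$$

Thus $\mathbb E[W_\nu|\mathcal F_\nu]=\bar w(s_\nu)$. The weights of each agent sum to one, so

$$\mathbb E[\ell\cdot\bar x]=\ell\cdot\mathbf 1_{\mathcal R^\star}+\mathbb E\sum_\nu\bar w(s_\nu)\,\ell\cdot(u_\nu-o_{i_\nu}).\tag{13}$$

The sums in (12) and (13) add up to $\mathbb E\sum_\nu(u_\nu-o_{i_\nu})\cdot D(u_\nu)$, with $D$ taken at event $\nu$. There are $N/\delta$ events on average, so Lemma 3.4 bounds this below by $-\delta^2\mu$. Lemma 2.2(c) now gives

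$$\mathbb EF(\bar x)\ge f^\star-g^\star/\mathrm e-73\delta^2\mu\ge(1-c/\mathrm e-73c\delta^2)f^\star.\qquad\square$$

## Appendix B: Auxiliary Results

**Proof of Lemma 2.2.** For every set function $\psi$,

$$\partial_p\,\mathbb E\psi(R(x))=\mathbb E\Delta_\psi(p|R(x)).$$

Applying this identity once and twice gives (a), because $g$ is monotone and submodular with $g(\{p\})\le\mu$.

For (b), take expectations in the submodularity inequalities

$$\sum_{p\in\mathcal R_i^\star}\Delta_g(p|R)\ge g(R\cup\mathcal R_i^\star)-g(R),\qquad\sum_i\big(g(R\cup\mathcal R_i^\star)-g(R)\big)\ge g(\mathcal R^\star)-g(R).$$

For (c), the bound $1-\mathrm e^{-x_p}\le x_p$ shows that $G(x)$ is at most the multilinear extension of $g$. That extension equals $F(x)-\ell\cdot x$, and it is at most $\mu$ by Lemma 2.1 applied to $g$. $\square$

**Proof of Lemma 3.4.** We use the standard Frank–Wolfe argument for nonconvex objectives [15]. Let $Y=\theta X+\beta\sum_{j\ne i}E_jv_j$ and

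$$\Phi(u)=\mathbb E_{\theta,E}\Big[\pi_\theta(s)\,\frac{G(Y+\beta E_iu)-G(Y)}{\beta E_i}\Big].$$

Then $D$ is the gradient of the objective $\Phi(u)+\bar w(s)\,\ell\cdot u$. By Lemma 2.2(a), $0\le\Phi\le\kappa_i\mu$ on $\mathcal M_i$, and the second partial derivatives of $\Phi$ are at most $\mu$ in absolute value.

Start at a vertex of $\mathcal M_i$ that maximizes $\ell\cdot u$. From there the objective can increase by at most $\kappa_i\mu$. Perform $K=\lceil(5\kappa_i^2N/\delta^3)^2\rceil$ iterations of the following step. Estimate the entries of $D(u)$ in $\mathcal P_i$ from $\lceil K\ln(2n)\rceil$ independent draws of $\theta$, $E$ and the random set. Let $y$ be the indicator of the $\kappa_i$ largest estimates, and replace $u$ by $u+(y-u)/\sqrt K$.

The sampled terms lie in $[0,\mu]$. By Hoeffding's lemma, the largest entrywise error $\epsilon$ has mean at most $\mu/\sqrt K$. Writing $\mathrm{gap}(u)=\max_{y'\in\mathcal M_i}(y'-u)\cdot D(u)$, one iteration raises the objective by at least

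$$\frac{\mathrm{gap}(u)-2\kappa_i\epsilon}{\sqrt K}-\frac{2\kappa_i^2\mu}K.$$

Sum over the iterations and return the starting point of a uniformly random one. Its expected gap is at most $5\kappa_i^2\mu/\sqrt K\le\delta^3\mu/N$, and its support has size at most $\kappa_iK$. Since $N\le\kappa$ and $1/\delta\le T$, the stated resource bounds follow. $\square$

**Lemma B.1 (Closure properties).** *Nonnegative combinations and products of residuals are residuals. If $W$ is nonincreasing and supermodular and $\epsilon\ge0$, then $\max\{W,\epsilon\}$ is a residual.*

**Proof.** The claim for nonnegative combinations is immediate. For $p\notin S$,

$$-\Delta_{UW}(p|S)=-\Delta_U(p|S)\,W(S)-U(S\cup\{p\})\,\Delta_W(p|S),$$

$$-\Delta_{\max\{W,\epsilon\}}(p|S)=\min\big\{-\Delta_W(p|S),\ (W(S)-\epsilon)^+\big\}.$$

Under the respective hypotheses, each right-hand side is nonnegative and nonincreasing in $S$. $\square$
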